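# AN $n^{k-4-\varepsilon}$ LOWER BOUND UNDER SETH FOR BASIC TROUBLESHOOTING WITH $k$ IMPERFECT SERVICES

Claude

*Autonomous unpublished manuscript*

**Key words:**
Decision-theoretic troubleshooting, call service, dependent actions, Strong Exponential Time Hypothesis.

**Abstract**

Single-fault troubleshooting with $n$ independent repair actions and an infallible "call service" action is solvable in $O(n\log n)$ time. We ask how much of this survives when $k$ imperfect services are added, each succeeding with a probability that depends on the fault. Under the Strong Exponential Time Hypothesis (SETH), for every fixed $k\ge 6$ and $\varepsilon>0$, no exact algorithm runs in time $O(n^{k-4-\varepsilon})$. This holds even if all $n$ repair actions are perfect and have unit cost. For repair costs that are integers bounded by a constant, we give an algorithm with $O(n^{k+4})$ arithmetic operations. For such costs, SETH therefore determines the best exponent up to an additive constant. The problem is also W[1]-hard with parameter $k$.

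## Introduction

Suppose that your home network has stopped working. The remedies are of three kinds:

- Replace one cable or one adapter. This addresses a single fault.
- Phone the provider's hotline, or ask a neighbour. This may cure many faults, some more reliably than others.
- Order a technician. This is expensive, but certain to help.

Remedies of the first kind form **basic troubleshooting**, which is solved by sorting [5,8]. The third kind is the **call service** action. Lín [9] proved that with both kinds it suffices to sort the actions and cut the list at the best place, which takes $O(n\log n)$ time. This refuted a conjecture from [8]; see also [11]. Our subject is the second kind, which we call **imperfect services**.

Imperfect services are dependent actions. When the number of dependent actions is unrestricted, troubleshooting is NP-hard [15] and hard to approximate [10]. Exact methods use A\* search [13] or integer programming [12]. These hardness results leave open the case of a large basic model with only a few services. In particular, they are compatible with an extension of Lín's algorithm that handles $k$ services in time $f(k)\,n\log n$. We know of no earlier superlinear lower bound for a fixed number of services.

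We show that under SETH no such extension exists. For unit-cost actions, trying all positions of the services is optimal up to an additive constant in the exponent.

## 1. Problem statement and results

Exactly one of the **faults** $F_1,\dots,F_m$ is present, and $F_i$ has probability $f_i>0$. The model offers three kinds of steps.

- **Action** $A_i$ ($1\le i\le n\le m$) costs $c_i>0$. It fixes $F_i$ with probability $q_i$ and fixes no other fault. It is **perfect** if $q_i=1$.
- **Service** $B_l$ ($1\le l\le k$) costs $C_l>0$ and fixes $F_i$ with probability $r_{il}$.
- The **call service** action $CS$ costs $c_{CS}$ and fixes every fault.

Outcomes are independent given the fault, and all data are rational. We put $p_i=q_if_i$ for $i\le n$ and $p_i=0$ for $i>n$. The case $k=0$ is the model of [9].

DEFINITION. A **troubleshooting sequence** is a list of distinct actions and services, followed by $CS$. It is executed until the first success. Its **expected cost** $ECR$ is the sum, over its steps, of the cost of the step times the probability of reaching it. A sequence of least $ECR$ is **optimal**, and its cost is denoted by $OPT$.

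We use the following hypothesis, which originates in [7].

**SETH.** For every $\delta>0$ there is $d$ such that satisfiability of $d$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

THEOREM 1. Consider models in which all actions are perfect and cost 1, $m=n+k$, and every number has $O_k(\log n)$ bits.

1. Assume SETH, and fix $k\ge6$ and $\varepsilon>0$. No algorithm with running time $O(n^{k-4-\varepsilon})$ finds an optimal sequence, or decides whether $OPT$ is at most a given threshold.
2. The decision problem is W[1]-hard with parameter $k$.

Constants hidden in $O_k(\cdot)$ are computable from $k$.

To state the upper bound, fix the services that a sequence calls and number them $B_1,\dots,B_{k'}$ in their order. Treat $CS$ as $B_{k'+1}$. An action lies in **slot** $s$ if exactly $s$ of these precede it. Omitted actions are placed in slot $k'+1$. Define

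$$\pi_i(s)=\prod_{l\le s}(1-r_{il}),\qquad \rho_i(s)=\frac{p_i\,\pi_i(s)}{c_i},$$

$$R_s=\sum_{i\le m}(f_i-p_i)\pi_i(s),\qquad g_i(s)=R_s+\sum_{l\le s}C_l\,\rho_i(l-1).$$

Thus $\rho_i(s)$ is the efficiency of $A_i$ in slot $s$. It is non-increasing in $s$.

THEOREM 2. Fix $k$, and let the action costs be positive integers with sum $c$. The following algorithm finds an optimal sequence with $O(m+c^{k+4})$ arithmetic operations. For action costs bounded by a constant, this is $O(m+n^{k+4})$.

**Algorithm 1.** Represent each $A_i$ by $c_i$ tokens.

1. Run through all ordered lists of services and all non-negative integers $n_0,\dots,n_{k'+1}$ with sum $c$. Give slot $s$ exactly $n_s$ places. A token of $A_i$ in place $l$ of slot $s$ has price
$$g_i(s)+\Big(l+\frac{c_i-1}{2}\Big)\rho_i(s)+\sum_{s'<s}n_{s'}\,\rho_i(s').$$
Find a cheapest assignment of tokens to places, and add $\sum_l C_lR_{l-1}$ to its price.
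2. Take the cheapest result. While some action has tokens in two slots, merge these tokens into one of the two slots. Choose the one that gives the lower price after updating the $n_s$ and sorting each slot by non-increasing efficiency.
3. Return the resulting sequence, with each slot sorted by non-increasing efficiency.

REMARK. In the models built for Theorem 1, an optimal sequence contains every action and service, and reaches $CS$ with probability zero. So Theorem 1 also holds for the usual problem of ordering all the steps, when only $k$ of them address more than one fault.

REMARK. Lemma 1 below is a pairwise form of Smith's ratio rule [14]. Assigning jobs to priced positions is an idea from scheduling [6]. Storing blocks of Boolean variables in digits is familiar from reductions to Subset Sum; see [1] for a reduction based on SETH. Quadratic objectives of low rank, like the one in Lemma 4, are studied algorithmically in [2].

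## 2. Proof of the Theorems

Lemmas 1 and 2 turn certain integer quadratic programs into troubleshooting models. Lemmas 3 and 4 show that these programs can search through $k-4$ free integer coordinates. Lemma 5 stores a truth assignment in these coordinates with almost no waste.

For actions $A_i,A_j$, possibly equal, put

$$K_{ij}(s,s')=\begin{cases}\rho_j(s)&\text{if }s<s',\\ \rho_i(s')&\text{if }s>s',\\ \min\{\rho_i(s),\rho_j(s)\}&\text{if }s=s'.\end{cases}$$

LEMMA 1. Fix the list of services and the slot $s_i$ of each action. The least $ECR$ is attained by sorting each slot by non-increasing efficiency, and it equals

$$\sum_l C_lR_{l-1}+\sum_i c_i\,g_i(s_i)+\sum_{i\le j}c_ic_jK_{ij}(s_i,s_j).\tag{1}$$

Proof: An action in slot $s$, or the service closing that slot, is reached with probability $R_s+\sum_j c_j\rho_j(s)$. Here $j$ runs over the actions not performed earlier. Multiply by the costs and sum.

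The services and the terms $R_s$ give the first two sums of (1). Each action contributes a further $c_i^2\rho_i(s_i)$. Each pair with $A_i$ before $A_j$ contributes $c_ic_j\rho_j(s_i)$. Sorting minimizes this last term simultaneously for all pairs within a slot. ■

Now fix numbers $\lambda_1>\dots>\lambda_k>0$. A **profile** is a positive non-increasing function $\rho$ on $\{0,\dots,k\}$. Its **potential** is

$$\varphi(s)=\sum_{l=1}^{s}\big(\rho(l-1)-\lambda_l\big).$$

The profile is **bistable** if $\varphi$ attains its minimum at exactly two slots, called its **home slots**.

Let $\rho,\rho'$ be bistable, with home slots $a<b$ and $a'<b'$. Define $K$ as above, with $\rho,\rho'$ in place of $\rho_i,\rho_j$. The **interaction** of the two profiles is the symmetric quantity

$$J(\rho,\rho')=K(a,a')+K(b,b')-K(a,b')-K(b,a').$$

Substitution gives three rules.

- **(J1)** If $b<a'$, then $J=0$.
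- **(J2)** If $b=a'$, then $J=\max\{0,\ \rho'(b)-\rho(b)\}$.
- **(J3)** Let $a\le a'<b'\le b$. Suppose that $\rho(a)\ge\rho'(a)$ if $a=a'$, and that $\rho(b)\le\rho'(b)$ if $b=b'$. Then $J=\rho(b')-\rho(a')$.

A **group** $\gamma$ consists of a bistable profile $\rho_\gamma$, an integer $P_\gamma\ge1$, and a convex function $\psi_\gamma$ on the integers of $[-P_\gamma,P_\gamma]$. For a family of groups, let $J$ be the matrix of their interactions, including the diagonal. Put

$$\Psi(z)=z^{\mathsf T}Jz+\sum_\gamma\psi_\gamma(z_\gamma),\qquad z_\gamma\in\mathbb Z,\quad |z_\gamma|\le P_\gamma .$$

LEMMA 2. Given $G$ groups and $\eta>0$, one can construct a model with $k$ services and $n=\sum_\gamma2P_\gamma$ perfect unit-cost actions, together with numbers $W>0$ and $W_0$, such that

$$\Big|\,W\cdot OPT-W_0-\tfrac12\min_z\Psi(z)\Big|\le\eta .$$

The construction takes $O_k(n+G^2)$ arithmetic operations.

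Proof: Group $\gamma$ will have $2P_\gamma$ actions. Suppose for the moment that they all have profile $\rho_\gamma$. Put $P_\gamma+z_\gamma$ of them in the later home slot $b_\gamma$ and the rest in the earlier one, $a_\gamma$. We have

$$\sum_{i\le j}K_{ij}(s_i,s_j)=\tfrac12\sum_{i,j}K_{ij}(s_i,s_j)+\tfrac12\sum_i\rho_i(s_i).$$

Hence the last sum in (1) is a polynomial of the form

$$\text{const}+\sum_\gamma \ell_\gamma z_\gamma+\tfrac12z^{\mathsf T}Jz.\tag{2}$$

Label the actions of $\gamma$ by $-P_\gamma+1,\dots,P_\gamma$. For the action $A_i$ with label $l$, define $\mu_i$ by

$$(b_\gamma-a_\gamma)\,\mu_i=\tfrac12\big(\psi_\gamma(l)-\psi_\gamma(l-1)\big)-\ell_\gamma.\tag{3}$$

Let $M$ be the least integer that bounds from above both of the following lists:

- $n$, $k$, $\lambda_1$, all $|\mu_i|$ and all $\rho_\gamma(0)+1$;
- the reciprocals of $\eta$, of $\lambda_k$, of all $\lambda_l-\lambda_{l+1}$, of all $\rho_\gamma(k)$, and of all nonzero values $\varphi_\gamma(s)-\min\varphi_\gamma$.

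Put $C=4M^4$.

*The model.* We give the faults weights, let $W$ be the total weight, and divide by $W$ to obtain probabilities. Below we compute with weights, so expected costs are multiplied by $W$.

For an action $A_i$ of group $\gamma$, put $\rho_i=\rho_\gamma+\mu_i/C$. Its values lie in $[1/(2M),M]$. Give $F_i$ the weight $\rho_i(0)$, and put $r_{il}=1-\rho_i(l)/\rho_i(l-1)$.

Every service costs $C$. Service $B_l$ also has a private fault of weight $C\lambda_l$, which it fixes with certainty and which nothing else fixes except $CS$. Finally, $c_{CS}=9C^2M^4$.

*An optimal sequence omits nothing.* A sequence containing all steps reaches $CS$ with weight zero. It costs at most $W(kC+n)\le4C^2M^3$. Any other sequence reaches $CS$ with weight at least $1/(2M)$, and so costs more.

*It calls the services in the order $B_1,\dots,B_k$.* The service costs paid under the private faults total $C^2\sum_l\lambda_l\,\mathrm{pos}(l)$, where $\mathrm{pos}(l)$ is the rank of $B_l$ among the services. Any other order increases this by at least $C^2/M=4CM^3$. All remaining contributions together lie between $0$ and $3CM^3$.

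*It puts every action in a home slot.* With the services in this order, $R_s=C\sum_{l>s}\lambda_l$. Therefore

$$g_i(s)=R_0+C\varphi_\gamma(s)+s\mu_i .$$

Moving $A_i$ from a non-home slot to a home slot lowers $g_i$ by at least $C/M-M^2$. It changes the last sum in (1) by at most $M^2$. So the move lowers the cost.

*Its value.* Fix $z$. By convexity, the numbers (3) are non-decreasing in the label. So $\sum_ig_i(s_i)$ is least when the actions with labels up to $z_\gamma$ take the later slot. It then equals

$$\text{const}+\sum_\gamma\big(\tfrac12\psi_\gamma(z_\gamma)-\ell_\gamma z_\gamma\big).$$

Whichever actions take the later slots, the last sum in (1) differs from (2) by at most $n^2M/C\le\eta$. Adding the two expressions proves the estimate, with $W_0$ the sum of the constants and of the first term of (1). The coefficients of (2) take $O_k(G^2)$ operations, and the rest takes $O_k(n)$. ■

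We now choose the profiles. Let $k\ge5$, and put

$$\sigma=\frac1{4k},\qquad\lambda_s=k+1-s-\sigma(k+1-2s).$$

Then $\lambda_s-\lambda_{s+1}=1-2\sigma$. Call $u\in\mathbb Q^{k-1}$ **admissible** if $\sum_su_s=\sum_ssu_s=0$ and $\|u\|_\infty\le\sigma/k$. We use three types of profiles.

- **$V_s$, for $1\le s\le k-1$.** Put $\rho(l)=\lambda_s$ for $l<s$, and $\rho(l)=\lambda_{s+1}+\sigma/2$ for $l\ge s$. The potential decreases strictly up to slot $s-1$, is equal at $s-1$ and $s$, and then increases strictly. The home slots are $s-1$ and $s$.

- **$H_i$, for $1\le i\le k-2$.** Put $\rho(l)=k-l+\sigma i$ for $i\le l\le k-1$. Put $\rho(l)=\rho(i)$ for $l<i$, and $\rho(k)=\rho(k-1)$. Since $\rho(i)=\lambda_{i+1}+\sigma(k-i-1)<\lambda_i$, the potential decreases strictly up to slot $i$. For $s\ge i$ we have $\varphi(s)-\varphi(i)=\sigma(s-i)(k-s)$. The home slots are $i$ and $k$.

- **$X_u$, for admissible $u$.** Put $\rho(l)=k-\sum_{s\le l}(1+u_s)$ for $l\le k-1$, and $\rho(k)=\rho(k-1)=1$. Then $\varphi(s)=\sigma s(k-s)-\sum_{l<s}(s-l)u_l$. The last sum vanishes for $s=0$ and $s=k$, and otherwise has absolute value below $\sigma s$. The home slots are $0$ and $k$.

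Put $\alpha_i=\sigma(k-i-\tfrac32)$, which is positive for $i\le k-2$. Rules (J1)–(J3) give all the interactions:

| pair | $J$ |
|---|---|
| $V_s,V_{s'}$ | $0$ if $s\ne s'$; non-positive if $s=s'$ |
| $V_s,H_i$ | $0$ if $s<i$; $\ \alpha_i$ if $s=i$; $\ -1$ if $s>i$ |
| $H_i,H_j$ | $-(k-1-\max\{i,j\})$ |
| $X_u,V_s$ | $-(1+u_s)$ |
| $X_u,H_i$ | $-\sum_{s>i}(1+u_s)$ |
| $X_u,X_{u'}$ | $-(k-1)$ |

The $\alpha_i$ are the only positive entries. We use them to cancel the interactions among the $H_i$. Until the end of Lemma 4, the index $s$ runs from $1$ to $k-1$. Define $w_{k-1}=1$ and, for $i=k-2,\dots,1$,

$$w_i=\frac1{\alpha_i}\sum_{s>i}(1+w_s),\qquad\beta_i=\alpha_iw_i+\alpha_i^2w_i .$$

For $D\in\mathbb R^{k-1}$ and a parameter $\omega>0$, put

$$L_i(D)=\sum_{s>i}(1+w_s)(D_s-D_i),$$

$$\Theta(D)=\frac{(\sum_sD_s)^2}{k-1}+\sum_sw_sD_s^2+\omega\sum_{i=1}^{k-2}L_i(D)^2 .$$

LEMMA 3. Take one group of each type $V_s$, with variable $y_s$ and function $(1/w_s-J(V_s,V_s))\,y_s^2$. Take one group of each type $H_i$, with variable $h_i$ and function $(\beta_i+1/\omega)\,h_i^2$. Add any groups of types $X_{u^1},\dots,X_{u^\nu}$, with variables $x_j$ and functions $\psi_j$. Put $h_{k-1}=0$ and

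$$D=\sum_jx_j(\mathbf 1+u^j),\qquad S_s=\sum_{i<s}h_i,\qquad Y_s=D_s+S_s-\alpha_sh_s .$$

Then

$$\Psi=\sum_s\frac{(y_s-w_sY_s)^2}{w_s}+\sum_{i=1}^{k-2}\frac{(h_i-\omega L_i(D))^2}{\omega}+\sum_j\psi_j(x_j)-\Theta(D).\tag{4}$$

Proof: We have $\sum_sD_s=(k-1)\sum_jx_j$. The table therefore gives

$$z^{\mathsf T}Jz=\sum_sJ(V_s,V_s)y_s^2-2\sum_sy_sY_s-\sum_s(S_s^2+2S_sD_s)-\frac{(\sum_sD_s)^2}{k-1}.$$

Add the functions of the groups $V_s$ and complete the squares in $y_s$. This produces the first sum of (4). What remains is $-(\sum_sD_s)^2/(k-1)$ minus

$$\sum_s\big(S_s^2+2S_sD_s+w_sY_s^2\big).\tag{5}$$

For $i<j$, the coefficient of $2h_ih_j$ in (5) is $\sum_{s>j}(1+w_s)-\alpha_jw_j=0$. The terms involving both $h_i$ and $D$ add up to

$$2h_i\Big(\sum_{s>i}(1+w_s)D_s-\alpha_iw_iD_i\Big)=2h_iL_i(D).$$

The coefficient of $h_i^2$ is $\beta_i$. Hence (5) equals

$$\sum_sw_sD_s^2+\sum_i\big(\beta_ih_i^2+2h_iL_i(D)\big).$$

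Adding the functions of the groups $H_i$ and completing the squares in $h_i$ gives (4). ■

DEFINITION. A **test system** of dimension $\kappa$, with integer bounds $U,T\ge1$, is a list of $\tau\ge1$ pairs $(v,Z)$. Each $v\in\mathbb Z^\kappa$ satisfies $0<\|v\|_\infty\le U$. Each $Z$ is a set of integers in $[-\kappa UT,\kappa UT]$, given by a table. A **solution** is a vector $t\in\{0,\dots,T\}^\kappa$ such that $v\cdot t\in Z$ for every pair.

LEMMA 4. Let $k=\kappa+4\ge5$. A test system of dimension $\kappa$ can be converted into a model as in Theorem 1 and a threshold, so that the system has a solution exactly when $OPT$ is at most the threshold. The model has $n=O_k(\tau U^3T)$ actions. The conversion takes $O_k(\tau U^3T+\tau^2U^4)$ arithmetic operations.

Proof: *Choice of coordinates.* Consider the space

$$\mathcal U=\Big\{u\in\mathbb R^{k-1}:\ \sum_su_s=\sum_ssu_s=\sum_sw_su_s=0\Big\}.$$

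Its dimension is at least $\kappa$. Since $L_i(\mathbf 1)=0$, it is orthogonal to $\mathbf 1$ with respect to the positive definite form $\Theta$, and $\theta_0=\Theta(\mathbf 1)$ does not depend on $\omega$.

By downward induction on $i$, all $L_i(D)$ vanish only if $D$ is constant. Thus $\sum_iL_i^2$ is positive definite on $\mathcal U$. Choose an integer $\omega$ so large that $\Theta(u)>4\kappa\theta_0$ for every $u\in\mathcal U$ with $\|u\|_\infty=\sigma/k^2$.

Gram–Schmidt orthogonalization and rescaling give rational, mutually $\Theta$-orthogonal vectors $\xi_1,\dots,\xi_\kappa\in\mathcal U$ with

$$\|\xi_r\|_\infty=\sigma/k^2,\qquad\theta_r:=\Theta(\xi_r)>4\kappa\theta_0 .$$

All these choices are computable from $k$.

*Balancing the tests.* Call a test trivial if its set contains every integer of $[-\kappa UT,\kappa UT]$. Let $e_r$ denote the unit vectors. The following changes preserve the solutions.

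1. Multiply each pair $(v,Z)$ by $\lfloor U/\|v\|_\infty\rfloor$, discarding elements that leave the range. Now $U/2\le\|v\|_\infty\le U$.
2. Add the tests $(Ue_r,\{0,U,\dots,TU\})$. Any real vector passing them lies in $\{0,\dots,T\}^\kappa$.
3. For every test and each of the $2^\kappa-1$ non-identity patterns of coordinate sign changes, add the changed vector as a trivial test. Now $\sum v=0$ and $\sum vv^{\mathsf T}=\mathrm{diag}(\Delta_r)$, with integers $\Delta_r=O_k(\tau U^2)$.
4. Take $2U^2$ copies of every test. Choose an integer $\Gamma=O_k(\tau U^2)$ such that all $N_r=\Gamma/\theta_r-\Delta_r$ are non-negative integers. Add $N_r$ trivial tests with vector $Ue_r$, and $N_r$ with vector $-Ue_r$.

We may also require $\Gamma$ to be divisible by any integer that depends only on $k$.

Let $(v_j,Z_j)$, $1\le j\le\nu$, be the resulting tests. Then $\nu=O_k(\tau U^2)$. The vectors $v^{(r)}=(v_{jr})_{j\le\nu}$ are orthogonal to one another and to the all-ones vector, and

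$$\|v^{(r)}\|_2^2=2U^2\Gamma/\theta_r .$$

It follows that

$$\frac{\nu U^2}{4}\le\sum_j\|v_j\|_2^2=\sum_r\frac{2U^2\Gamma}{\theta_r}<\frac{2U^2\Gamma}{4\theta_0},\qquad\text{so}\quad\nu\theta_0<2\Gamma.\tag{6}$$

*The groups.* Apply Lemma 3 with

$$u^j=\frac1U\sum_rv_{jr}\xi_r,\qquad\psi_j(x)=2\Gamma\big(x^2+\chi_j(x)\big),\qquad |x|\le\kappa UT .$$

Here $\chi_j$ is $0$ on $Z_j$ and $1$ elsewhere. Each $u^j$ is admissible. Each $\psi_j$ is convex on the integers, because the second differences of $x^2$ equal $2$ and those of $\chi_j$ are at least $-2$. The ranges of $y_s$ and $h_i$ are specified below.

By $\Theta$-orthogonality,

$$\Theta(D)=\theta_0\Big(\sum_jx_j\Big)^2+\sum_r\frac{\theta_r}{U^2}\,\big(v^{(r)}\cdot x\big)^2 .$$

As a quadratic form in $x$, this has eigenvalue $2\Gamma$ on the span of the $v^{(r)}$. It has eigenvalue $\nu\theta_0$ on the all-ones vector, and eigenvalue $0$ on the orthogonal complement of these vectors. By (6),

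$$2\Gamma\|x\|_2^2-\Theta(D)\ge0,$$

with equality exactly when there is $t\in\mathbb R^\kappa$ such that $x_j=v_j\cdot t$ for all $j$.

Now (4) shows that $\Psi\ge0$. If $\Psi=0$, then such a $t$ exists and all $\chi_j(x_j)$ vanish, so $t$ is a solution.

Conversely, let $t$ be a solution. Put $x_j=v_j\cdot t$, so that

$$D=2U\Gamma\sum_r\frac{t_r}{\theta_r}\,\xi_r .$$

Put $h_i=\omega L_i(D)$ and then $y_s=w_sY_s$. Each $h_i$ and $y_s$ is $U\Gamma$ times a rational linear form in $t$ that depends only on $k$. Take $\Gamma$ divisible by the denominators of these forms. Then $h_i$ and $y_s$ are integers of absolute value $O_k(U\Gamma T)$, uniformly in $t$. We use this bound as $P_\gamma$ for the groups $V_s$ and $H_i$. The point just defined is then feasible and has $\Psi=0$.

*The threshold.* The values of $\Psi$ are multiples of $1/(c'U)$, for an integer $c'$ depending only on $k$. Apply Lemma 2 with $\eta=1/(8c'U)$. Since $\frac12\min\Psi$ is either $0$ or at least $4\eta$, the threshold $(W_0+2\eta)/W$ separates the two cases.

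There are $O_k(\tau U^2)$ groups and $O_k(\tau U^3T)$ actions, which gives the stated operation count. We have $\tau,U,T\le n$, and $M$ is at most a constant depending on $k$ times a fixed power of $n$. The weights have a common denominator of size $O_k(UC)$. Hence all numbers have $O_k(\log n)$ bits. ■

LEMMA 5. Fix $\kappa\ge1$, $d\ge2$ and $0<\zeta\le\frac12$. A $d$-CNF formula with $N$ variables can be converted into a test system of dimension $\kappa$ that has a solution exactly when the formula is satisfiable, with

$$\tau=O(1),\qquad U\le T^\zeta,\qquad T=O\big(2^{N/(\kappa(1-\zeta))}\big).$$

The conversion takes time $UT\cdot N^{O(1)}$. The hidden constants depend on $\kappa,d,\zeta$.

Proof: For each ordered pair $j\ne j'$ in $\{1,\dots,d\}$, choose a prime $Q_{jj'}\ge d^2/\zeta$, all distinct. Let $Q$ be their product, and let $\Lambda\ge Q/\zeta$ be a fixed multiple of $Q$. Let $\Pi$ be the set of positions in $\{0,\dots,\Lambda-1\}$ divisible by none of the primes. Then $|\Pi|\ge(1-\zeta)\Lambda\ge d$.

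Split the variables into blocks indexed by $(r,p)\in\{1,\dots,\kappa\}\times\Pi$. After adding dummy variables, each block has $b=\lceil N/(\kappa|\Pi|)\rceil$ variables. An assignment to a block is a number $a_{rp}\in\{0,\dots,2^b-1\}$. With base $E=d\,2^b$, encode a full assignment by

$$t_r=\sum_{p\in\Pi}a_{rp}E^p,\qquad 1\le r\le\kappa.$$

Put $T=E^\Lambda$ and $U=E^Q$. These satisfy the stated bounds. One test with vector $e_r$ checks that $t_r$ has the required form.

Next consider any $d$ distinct blocks $(r_1,p_1),\dots,(r_d,p_d)$. By the Chinese remainder theorem, there are shifts $s_1,\dots,s_d\in\{0,\dots,Q-1\}$ with

$$s_j\equiv0,\qquad s_{j'}\equiv p_j\pmod{Q_{jj'}}\qquad\text{for all }j\ne j'.$$

Put $v=\sum_jE^{s_j}e_{r_j}$, so that $0<\|v\|_\infty\le U$. The sum $v\cdot t=\sum_jE^{s_j}t_{r_j}$ has no carries in base $E$.

Look at its digit in position $p_j+s_j$. Summand $j$ contributes $a_{r_jp_j}$. Any other summand $j'$ contributes the digit of $t_{r_{j'}}$ in position $p_j+s_j-s_{j'}$. That position is divisible by $Q_{jj'}$, so it is not in $\Pi$ and the contribution is zero.

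Thus $v\cdot t$ displays the assignments of all $d$ blocks. Add the test with vector $v$ that accepts exactly the values whose displayed assignments satisfy every clause contained in these blocks.

Every clause is contained in some $d$ blocks, and the number of choices of $d$ blocks is constant. Each table is filled by checking its $O(UT)$ entries. ■

Proof (of THEOREM 1): *Part 1.* Let $\kappa=k-4\ge2$. We may assume $\varepsilon\le1$. Choose $\zeta\in(0,\frac12]$, depending only on $k$ and $\varepsilon$, such that

$$\vartheta:=\frac{(1+3\zeta)(\kappa-\varepsilon)}{\kappa(1-\zeta)}<1 .$$

For any fixed $d$, Lemmas 5 and 4 convert a $d$-CNF formula into a model with $n=O(T^{1+3\zeta})$ actions, in time $T^{1+3\zeta}N^{O(1)}$. Since $\kappa-\varepsilon\ge1$, a decision algorithm running in time $O(n^{\kappa-\varepsilon})$ would decide satisfiability in time $2^{\vartheta N}N^{O(1)}$. As $\vartheta$ does not depend on $d$, this contradicts SETH.

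The cost of a given sequence can be evaluated with $O_k(n)$ arithmetic operations. So the same bound applies to finding an optimal sequence.

*Part 2.* Deciding whether a graph has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ [3]. Number the vertices $0,\dots,U-1$ and put $T=U-1$. For all $i<j\le\kappa$, use the test

$$t_i+Ut_j\in\{a+Ub:\ a\text{ and }b\text{ are adjacent}\}.$$

The solutions are exactly the ordered cliques of size $\kappa$. Lemma 4 now gives a parameterized reduction with $k=\kappa+4$. ■

Proof (of THEOREM 2): Fix a list of services, and let $x_{is}$ tokens of $A_i$ lie in slot $s$. The price is least when every slot is sorted by non-increasing efficiency. For efficiencies $\rho_{(1)}\ge\rho_{(2)}\ge\dots$ we have

$$\sum_l(l-\tfrac12)\rho_{(l)}=\tfrac12\sum_{l,l'}\min\{\rho_{(l)},\rho_{(l')}\}.$$

So the least price for the counts $x$ is

$$\Phi(x)=\sum_lC_lR_{l-1}+\sum_{i,s}x_{is}\Big(g_i(s)+\frac{c_i}2\rho_i(s)\Big)+\frac12\sum_{i,j,s,s'}x_{is}x_{js'}K_{ij}(s,s').$$

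If no action is split between slots, $\Phi(x)$ equals (1). Step 1 minimizes $\Phi$ over all lists and all integer counts, so its best value is at most $OPT$.

Suppose that tokens of $A_i$ are moved between slots $s<s'$. Along this direction, the second derivative of $\Phi$ is

$$K_{ii}(s,s)+K_{ii}(s',s')-2K_{ii}(s,s')=\rho_i(s')-\rho_i(s)\le0 .$$

Hence one of the two merges in Step 2 does not increase $\Phi$. After at most $n(k+1)$ merges, no action is split. By Lemma 1, the returned sequence is optimal.

For fixed $k$, the numbers $R_s$, $\rho_i(s)$ and $g_i(s)$ take $O(m)$ operations. Step 1 solves $O(c^{k+1})$ assignment problems of size $c$, each with $O(c^3)$ operations [4]. This dominates the remaining steps. ■

## Conclusions

Under SETH, the $O(n\log n)$ bound for troubleshooting with call service cannot be extended to six imperfect services. With $k\ge6$ services and bounded integer action costs, the best exponent then lies between $k-4$ and $k+4$.

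Three questions are not settled here. We have not determined the additive constant. Our lower bound says nothing for $1\le k\le5$. Algorithm 1 is only pseudo-polynomial in the action costs, so it gives no matching upper bound when these costs are large.
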